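# Affine hulls need large blocks: an exponential lower bound for facial reduction from a fixed list of small constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove an unconditional limit on cheap substitutes for facial reduction in semidefinite programming (SDP) relaxations of binary programs. Methods such as affine FR obtain valid equations from the affine hull of an easier relaxation. We consider all relaxations assembled from a list of blocks that is fixed before the instance is known. A block is a semidefinite constraint of order at most $k$, or any convex constraint on at most $k$ lifted coordinates. An oracle tightens each block using the true feasible set.

For semi-assignment problems with conflicts, with $n$ variables and suitable group sizes, every list of size $2^{c\sqrt{n/(k\log 2k)}}$ fails on some feasible instance, where $c>0$ is an absolute constant. The list finds none of the hidden equations of that instance, while one facial reduction step on the basic SDP relaxation finds all of them. For fixed $k$, the exponent is optimal on these problems up to a logarithmic factor. Lists of polynomial size need blocks of order $\Omega(n/\log^3 n)$ to match that step, and for fixed $k$ they can miss $\Omega(n/\log n)$ independent equations.

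**Key Words:** facial reduction, affine hull, Slater's condition, extended formulation, semidefinite programming

## 1 Introduction

We show that a single step of facial reduction can be exponentially expensive to imitate with a fixed list of linear, second-order cone or small semidefinite constraints.

SDP relaxations of binary programs often violate Slater's condition because the feasible points satisfy equations that the model does not state. Facial reduction (FR), due to Borwein and Wolkowicz [3], finds such equations by solving an auxiliary SDP as large as the relaxation itself. Several cheaper methods have been proposed. Permenter and Parrilo [15] replace the semidefinite cone by cones built from small blocks. The affine FR method of Hu and Yang [10] computes the affine hull of a linear programming (LP) relaxation. Hu, Smith and Xu [9] show that, for fixed $k$, a lifted LP of polynomial size does at least as well as every exposing vector of factor width $k$.

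The optimism behind affine FR comes from a comparison made in [10]. The convex hull of a binary set can have exponentially many facets, whereas its affine hull is cut out by at most $n$ equations. One may therefore hope that a good lifted LP finds every equation that the auxiliary SDP finds. We refute this hope for relaxations drawn from a fixed list of blocks, which we call a *template*. The following statements hold for semi-assignment problems with conflicts and suitable group sizes.

- **Number of constraints.** An LP or second-order cone template that matches one FR step has size $2^{\Omega(\sqrt n)}$. Size $2^{O(\sqrt n\log n)}$ suffices on the same problems.
- **Order of the blocks.** A template of polynomial size that matches one FR step has a block of order $\Omega(n/\log^3 n)$. Order $n+1$ suffices.
- **Number of missed equations.** An LP template of polynomial size misses $\Omega(n/\log n)$ independent equations on some instance for which one FR step restores Slater's condition.

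The lifted variables are arbitrary, real coefficients are free, and each block is tightened by an oracle that knows the feasible set. The essential restriction, as in the theory of extended formulations, is that the list does not depend on the instance.

Lower bounds for extended formulations [4, 5, 23] and for lifts with small cones [18, 21] concern relaxations that describe or approximate a convex set. They do not directly apply here, since a relaxation with the correct affine hull can be a very poor approximation. The closest result we know is due to Sheshadri [19]. He proves exponential lower bounds for deciding the clique problem by monotone circuits of linear programs, a model that goes back to [14], when the data are rational and their bit length is counted. Our instances are feasible, our oracle decides at no cost whether any lifted variable must vanish, and our blocks may be nonlinear and of almost linear order.

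The proof uses feasible points to turn the convex question into a linear one. It then combines a decomposition into spread families, as in [7, 12], with a dimension count in the style of Smolensky [20] and Pitassi and Robere [16]. These two tools are also combined, on clique–coloring instances, in [19]. The main new ingredient is a spread decomposition for maps whose values are subspaces, given in Lemma 4.2.

## 2 Preliminaries

Logarithms have base two, $[t]=\{1,\dots,t\}$, and $x(S)=\sum_{v\in S}x_v$.

### 2.1 SDP relaxation for semi-assignment problems

Let $V$ be the disjoint union of *groups* $V_1,\dots,V_N$, each of size $m\ge3$, and let $n=Nm$. Define

$$\mathcal X:=\{x\in\{0,1\}^V \mid x(V_i)=1 \text{ for all } i\}.$$

For $x\in\mathcal X$, let $x[i]$ be the element of $V_i$ chosen by $x$. An instance is a *conflict graph* $H$ on $V$. Its LP relaxation and its feasible set are

$$P:=\{x\ge0 \mid x(V_i)=1 \text{ for all } i,\ \ x_v+x_{v'}\le1 \text{ for } vv'\in H\},\qquad F:=P\cap\{0,1\}^V. \tag{1}$$

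The vector with all entries $1/m$ satisfies every inequality strictly. Hence $\operatorname{aff}P=\operatorname{aff}\mathcal X$, which has dimension $n-N$.

The basic SDP relaxation $K$ consists of the matrices $Y\in\mathbb S^{n+1}_+$ with

$$\begin{gathered}Y_{00}=1,\qquad Y_{vv}=Y_{0v}\ \ (v\in V),\qquad \sum_{v\in V_i}Y_{0v}=1\ \ (i\in[N]),\\ Y_{vv'}=0\ \text{ if } v\ne v' \text{ share a group or are adjacent in } H.\end{gathered} \tag{2}$$

It contains $\tilde x\tilde x^T$ for every $x\in F$, where $\tilde x=(1,x)$.

### 2.2 Facial reduction

Assume $F\neq\emptyset$. The *FR auxiliary problem* asks for a nonzero matrix

$$W\succeq0\quad\text{with}\quad\langle W,Y\rangle=0\ \text{ for every symmetric } Y \text{ satisfying (2)}. \tag{3}$$

Such an *exposing vector* certifies the equations $W\tilde x=0$ on $F$. An *FR step* restricts the range of $Y$ to $\ker W$, which lowers the matrix order to $\dim\ker W$.

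If $\ker W=\operatorname{span}\{\tilde x\mid x\in F\}$, then the average of the matrices $\tilde x\tilde x^T$ over $F$ is a Slater point of the reduced problem, see Tunçel [22]. Affine FR uses a convex set $Q\supseteq F$ in place of (3), and lowers the order to $\dim Q+1$.

### 2.3 Spread families and expanders

A nonempty family of sets is *$\kappa$-spread* if each set $T$ is contained in at most a $\kappa^{-|T|}$ fraction of its members. A *$p$-random subset* contains each element independently with probability $p$. We use the following form of the spread lemma of [1, 17], see [2, Theorem 3 and Lemma 10].

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. Let $t\ge2$ and $0<\varepsilon<1/2$, and let $\mathcal H$ be a $\kappa$-spread family of sets of size at most $t$. If $C_0\log(t/\varepsilon)/\kappa\le p\le1$, then a $p$-random subset contains a member of $\mathcal H$ with probability at least $1-\varepsilon$.*

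Throughout, $\Delta=1024$.

**Lemma 2.1.** *For every large $g$ there is a simple $\Delta$-regular graph on $g$ nodes in which each set $T$ of at most $g/8$ nodes spans at most $\Delta|T|/8$ edges.*

*Proof.* By Friedman's theorem [6], for large $g$ some simple $\Delta$-regular graph has second eigenvalue at most $2\sqrt{\Delta-1}+1\le\Delta/8$. Twice the number of edges inside $T$ is then at most $\Delta|T|^2/g+\Delta|T|/8\le\Delta|T|/4$. □

## 3 Templates

A *block of order $k$* is an arbitrary map $u:\mathcal X\to\mathbb R^k$ (a vector block) or $u:\mathcal X\to\mathbb S^k$ (a matrix block). A *template* $\mathcal U$ is a finite list of blocks. Its *width* is the largest order of a block. Its *size* is the total number of entries, counting $k$ for a vector block and $k^2$ for a matrix block. A template may depend on $N$ and $m$, but not on $H$.

Given $F\ne\emptyset$, the oracle assigns a convex set $C_u(F)$ to each block.

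- For a vector block, $C_u(F)=\operatorname{conv}u(F)$.
- For a matrix block with $u(F)\subseteq\mathbb S^k_+$, the set $C_u(F)$ is the smallest face of $\mathbb S^k_+$ containing $u(F)$.
- For any other matrix block, $C_u(F)=\mathbb S^k$.

For $\lambda\in\mathbb R^{\mathcal X}$, write $u(\lambda)=\sum_x\lambda_xu(x)$. The relaxation produced by the template is

$$Q(\mathcal U,F):=\Big\{\sum_{x\in\mathcal X}\lambda_x\,x\ \Big|\ \sum_x\lambda_x=1,\ \ u(\lambda)\in C_u(F)\text{ for all }u\in\mathcal U\Big\}. \tag{4}$$

The weights $\lambda_x$ may be negative. We have $F\subseteq Q(\mathcal U,F)\subseteq\operatorname{aff}\mathcal X$. The following remarks explain the scope of this definition.

- **Extended formulations.** Suppose that each $x\in\mathcal X$ has a fixed lift $(x,\xi(x))$, and that $M_1,M_2,\dots$ are fixed affine maps on the lifted space. For each instance, impose any convex constraints on the individual vector-valued $M_j$, and semidefiniteness on any of the matrix-valued $M_j$, so that the lifts of $F$ stay feasible. Take the blocks $u_j(x)=M_j(x,\xi(x))$. Every $\lambda$ in (4) gives the feasible point $\sum_x\lambda_x(x,\xi(x))$, so the projection of the formulation contains $Q(\mathcal U,F)$. Linear equations that hold for all lifts come at no cost.

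- **Existing methods.** LP formulations have width one. Second-order cone formulations have width three after the usual decomposition. Level $j$ of the Sherali–Adams hierarchy is captured by a template of size $n^{O(j)}$. So is the family of all valid inequalities with at most $j$ nonzero coefficients. The products $x_vx_{v'}$ and the principal submatrices of $\tilde x\tilde x^T$ of order $j+1$ capture every equation certified by a solution of (3) of factor width $j$, by the proof of [9, Theorem 3.1].

- **Full facial reduction.** The single block $\tilde x\tilde x^T$ and the products $x_vx_{v'}$ form a template of size $O(n^2)$ and width $n+1$. Its relaxation satisfies every equation certified by (3).

- **What is excluded.** A procedure that builds new dense constraints from $H$ is not a template. For example, clique detection handles the instances below. Some restriction of this kind is needed in any lower bound on formulation size, because $\operatorname{aff}F$ is itself a small LP.

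**Example 3.1.** Let $N=2$. Color $V$ red and blue, using both colors in each group, and let elements of equal color conflict. Let $a_i$ be the sum of the red variables in $V_i$. The equation $a_1+a_2=1$ holds on $F$ but not on $P$. On $\mathcal X$ we have

$$a_1+a_2-1=a_1a_2-(1-a_1)(1-a_2).$$

The right side is a signed sum of products $x_vx_{v'}$ of conflicting variables. Hence the template of all pairwise products finds the equation.

Every equation found by a template arises from an identity of this kind. For a matrix-valued map $u$ on $\mathcal X$ and a set $G\subseteq\mathcal X$, define

$$R_u(G):=\sum_{x\in G}\operatorname{range}u(x),\qquad \mathcal W_u(G):=\operatorname{span}\{x\mapsto p^Tu(x)q \mid p\perp R_u(G),\ q\text{ arbitrary}\}.$$

Each $f\in\mathcal W_u(G)$ is a linear combination of the entries of $u$, and

$$f(x)=0\quad\text{whenever}\quad\operatorname{range}u(x)\subseteq R_u(G). \tag{5}$$

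When we use this notation for a vector block, we regard the block as the column matrix $(1,u(x))$.

**Lemma 3.1.** *If an affine function $e$ vanishes on $Q(\mathcal U,F)$, then its restriction to $\mathcal X$ lies in $\sum_{u\in\mathcal U}\mathcal W_u(F)$.*

*Proof.* Suppose not. Then some $\delta\in\mathbb R^{\mathcal X}$ is orthogonal to every $\mathcal W_u(F)$ and has $\sum_x\delta_xe(x)\ne0$. Let $\lambda^0$ be the uniform distribution on $F$. The function $e$ and all functions in $\mathcal W_u(F)$ vanish on $F$. After subtracting a multiple of $\lambda^0$, we may therefore assume $\sum_x\delta_x=0$.

For a vector block, orthogonality gives $(0,u(\delta))\in\operatorname{span}\{(1,u(x))\mid x\in F\}$. Thus $u(\delta)$ is parallel to $\operatorname{aff}u(F)$, while $u(\lambda^0)$ lies in the relative interior of $\operatorname{conv}u(F)$. For a matrix block with $u(F)\subseteq\mathbb S^k_+$, orthogonality gives $\operatorname{range}u(\delta)\subseteq R_u(F)$, while $u(\lambda^0)$ is positive semidefinite with range $R_u(F)$.

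Hence $\lambda^0+\varepsilon\delta$ satisfies (4) for small $\varepsilon>0$. At the resulting point of $Q(\mathcal U,F)$, the value of $e$ is $\varepsilon\sum_x\delta_xe(x)\neq0$. This is a contradiction. □

## 4 Comparison with one facial reduction step

We state the separation first and prove it in the subsections that follow.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $t,k,m,\ell$ be positive integers with*

$$t\ge C,\qquad m\ge C\,tk\log(2k),\qquad \ell<2^t,$$

*and consider $N=\ell t$ groups of size $m$. For every template $\mathcal U$ of width at most $k$ and size at most $2^t$, there is a conflict graph with $F\ne\emptyset$ such that*

1. *$\dim F=\dim P-\ell(t-1)$;*
2. *one FR step on $K$ lowers the matrix order to $\dim F+1$ and restores Slater's condition;*
3. *$\operatorname{aff}Q(\mathcal U,F)=\operatorname{aff}P$.*

*The graph can be drawn from a distribution that does not depend on $\mathcal U$, with failure probability at most $\ell\,2^{-t}$.*

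Feeding the resulting face equations back into the formulation, as in [9], does not help. By the third item these equations hold on all of $\mathcal X$, so every $\lambda$ already satisfies their products with other variables.

We say that a template *matches one FR step* if, for every $H$ with $F\ne\emptyset$, each equation certified by (3) holds on $Q(\mathcal U,F)$.

**Corollary 4.1.** *Each of the following holds for infinitely many pairs $(N,m)$.*

1. *For any given $k$, a template of width at most $k$ that matches one FR step has size $2^{\Omega(\sqrt{n/(k\log 2k)})}$, with an absolute implied constant. For fixed $k$, on the same pairs, a template of width one and size $2^{O(\sqrt n\log n)}$ matches one FR step.*
2. *For fixed $a\ge1$, a template of size at most $n^a$ that matches one FR step has width $\Omega(n/\log^3n)$.*
3. *For fixed $a\ge1$ and $k$, every template of size at most $n^a$ and width at most $k$ misses, on some instance, $\Omega(n/\log n)$ independent equations certified by one FR step.*

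*Proof.* For the first item, take $\ell=1$ and $m=\lceil Ctk\log 2k\rceil$, so that $n=\Theta(t^2k\log 2k)$. For the upper bound, use the $m^t$ indicator functions of the points of $\mathcal X$ as blocks. They give $Q(\mathcal U,F)=\operatorname{conv}F$.

For the second item, take $\ell=1$, $m=\lfloor2^{t/(2a)}\rfloor$ and $k=\lfloor m/(Ct\log 2m)\rfloor$. For the third, take $\ell=\lfloor2^{t/(2a)}\rfloor$ and $m=\lceil Ctk\log 2k\rceil$. In both cases $t=\Theta(\log n)$, and $n^a\le2^t$ for large $t$. □

Until Section 4.5 we assume $\ell=1$, so there are $t$ groups.

### 4.1 The instances and their exposing vector

Let $c:V\to\mathbb Z_t$ be a coloring in which every color occurs in every group. Write $D_a=c^{-1}(a)$, and let two elements conflict when they have the same color. The feasible set $F_c$ consists of the points that choose each color once.

**Lemma 4.1.** *We have*

$$\operatorname{aff}F_c=\{x\mid x(V_i)=1\text{ for all }i,\ \ x(D_a)=1\text{ for all }a\},$$

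*and this set has dimension $n-2t+1$. Moreover, (3) has a solution $W$ with $\ker W=\operatorname{span}\{\tilde x\mid x\in F_c\}$.*

*Proof.* The surjective linear map $x\mapsto(x(V_i\cap D_a))_{i,a}$ sends $F_c$ onto the permutation matrices. Their affine hull consists of all matrices with unit row and column sums, and has dimension $(t-1)^2$. The kernel of the map has dimension $n-t^2$. It is spanned by differences of two unit vectors within one set $V_i\cap D_a$, and each of these is a difference of two points of $F_c$. This proves the first claim.

Let $W$ be the sum of the matrices $b_Sb_S^T$, where $b_S=(-1,\mathbf 1_S)$ and $S$ ranges over the groups and the color classes. If $Y$ satisfies (2), then $b_S^TYb_S=1-\sum_{v\in S}Y_{0v}$. This is the usual derivation of clique inequalities [11]. Summing over $S$ gives $\langle W,Y\rangle=2t-2t=0$. The first claim identifies $\ker W$. □

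For $\omega\in\mathbb R^{\mathbb Z_t}$, define the function

$$e_{c,\omega}(x):=\sum_a\omega_a\,(x(D_a)-1)\qquad(x\in\mathcal X).$$

By Lemma 4.1, every affine function that vanishes on $F_c$ restricts to some $e_{c,\omega}$ on $\mathcal X$. If $\omega$ is constant, then $e_{c,\omega}=0$.

We now define the hard distribution. Put $\mathbb F=\mathbb F_2^{231}$, $r=|\mathbb F|$ and $L=\mathbb F^\Delta$. Thus $r$ and $|L|$ are absolute constants. Assume $m\ge4t|L|$. Independently for each group, choose a uniformly random injection

$$\varphi_i:\mathbb Z_t\times L\to V_i$$

and give $\varphi_i(a,\sigma)$ the color $a$. Color all other elements independently and uniformly. We call the resulting distribution $\mathcal D$. It places every color in every group, and it is invariant under permutations of the colors.

### 4.2 Small cores

By (5), a block contributes nothing at a point whose range is spanned by the ranges of feasible points. The next lemma shows that this usually happens unless there is a conflict within a small part of the point, which we call its *core*. The core does not depend on the coloring.

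**Lemma 4.2.** *Let $u$ be a matrix-valued map on $\mathcal X$ with at most $k$ rows. Let $1\le d\le t/2$, $\tau>1$ and $0<\eta<1/2$. Assume that $\kappa:=m/\tau$ satisfies*

$$\kappa\ge2tk,\qquad\kappa\ge24\,C_0\,k\log(2k)\log(tk^2/\eta). \tag{6}$$

*Then there are sets $I(x)\subseteq[t]$ of size at most $d$, one for each $x\in\mathcal X$, and a set $\mathcal X_0$ with $|\mathcal X_0|\le k\tau^{-d}|\mathcal X|$, such that the following holds for each $x\notin\mathcal X_0$.*

*Give the elements $x[i]$, $i\in I(x)$, any distinct colors. Independently, leave each element not chosen by $x$ uncolored with probability $1/2$, and otherwise give it a uniformly random color. Let $G$ be the set of points of $\mathcal X$ whose $t$ elements are all colored and have distinct colors. Then*

$$\Pr[\operatorname{range}u(x)\subseteq R_u(G)]\ge1-\eta.$$

*Proof.* **Step 1: the decomposition.** Points with $u(x)=0$ receive $I(x)=\emptyset$, and the conclusion is trivial for them. Let $\mathcal X'$ be the set of points not yet treated. For $S\subseteq V$ and a subspace $R$, let $\mathcal X'(S,R)$ consist of the points of $\mathcal X'$ that choose every element of $S$ and satisfy $\operatorname{range}u(x)\subseteq R$.

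While $|\mathcal X'|>k\tau^{-d}|\mathcal X|$, choose $S$ and $R\ne\{0\}$ to maximize

$$\frac{\kappa^{|S|}\,|\mathcal X'(S,R)|}{\dim R},$$

and put $\mathcal A=\mathcal X'(S,R)$. Comparison with the empty set and the whole space gives

$$\tau^{-|S|}|\mathcal X|\ \ge\ \kappa^{|S|}|\mathcal A|\ \ge\ |\mathcal X'|/k\ >\ \tau^{-d}|\mathcal X|.$$

Hence $|S|<d$. For $x\in\mathcal A$, let $I(x)$ index the groups that meet $S$. Then remove $\mathcal A$ from $\mathcal X'$. When the process stops, let $\mathcal X_0=\mathcal X'$ and put $I(x)=\emptyset$ on it.

Maximality gives two properties of each set $\mathcal A$.

- (a) A set $T$ disjoint from $S$ is chosen by at most $\kappa^{-|T|}|\mathcal A|$ members of $\mathcal A$.
- (b) If $R'\subseteq R$ has codimension $j$ in $R$, then at most $(1-j/k)|\mathcal A|$ members have their range in $R'$.

For (b), maximality bounds the fraction by $\dim R'/\dim R\le1-j/k$ when $R'\ne\{0\}$. No member has range $\{0\}$.

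**Step 2: spread families.** Fix $x\in\mathcal A$ and the colors on $S$. Write $I=I(x)$ and $t'=t-|I|\ge t/2$. Let $\mathcal A_x$ consist of the $y\in\mathcal A$ with $y[i]\ne x[i]$ for all $i\notin I$. By (a) and (6), this discards at most $(t/\kappa)|\mathcal A|\le|\mathcal A|/(2k)$ members.

A *witness* for $y\in\mathcal A_x$ is a set of pairs $\{(y[i],\pi(i))\mid i\notin I\}$, where $\pi$ is a bijection from $[t]\setminus I$ to the colors not used on $S$. For a set $Z$ of element–color pairs, let $R(Z)\subseteq R$ be the sum of the ranges of those $y\in\mathcal A_x$ that have a witness contained in $Z$. We call $\dim R-\dim R(Z)$ the *deficiency* of $Z$.

Let $R'$ have codimension $j\ge1$ in $R$. By (b), at least $j|\mathcal A|/(2k)$ members of $\mathcal A_x$ have range not contained in $R'$. Let $\mathcal H(R')$ be the family of all their witnesses. By (a), the fraction of $\mathcal H(R')$ that contains a given set of $s$ pairs, $1\le s\le t'$, is at most

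$$\frac{2k}{j}\,\kappa^{-s}\,\frac{(t'-s)!}{t'!}\ \le\ \Big(\frac{12k}{j\kappa t}\Big)^{s}.$$

Here we used $t'!/(t'-s)!\ge(t'!)^{s/t'}\ge(t'/3)^s$. Thus $\mathcal H(R')$ is $j\kappa t/(12k)$-spread.

**Step 3: independent pairs.** Take independent sets of pairs $Z_k,\dots,Z_1$, where $Z_j$ is $p_j$-random and

$$p_j=\frac{12\,C_0\,k\log(tk^2/\eta)}{j\kappa t}.$$

By (6), $\sum_jp_j\le1/(2t)$. Add these sets in the order listed. The deficiency starts at no more than $k$.

Suppose that it equals $j$ just before $Z_j$ is added, and let $R'$ be the current subspace. By Theorem 2.1, $Z_j$ contains a member of $\mathcal H(R')$ except with probability $\eta/k^2$, and then the deficiency drops. So the final deficiency is zero except with probability $\eta/k$. By monotonicity, a $1/(2t)$-random set of pairs has expected deficiency at most $\eta$.

**Step 4: one color for each element.** We adapt McDiarmid's coupling [13], which was used for rainbow structures in [8]. Fix an element $v$ and a set $Z$ of pairs not involving $v$. For a set $A$ of colors, put

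$$f(A)=\dim R\big(Z\cup(\{v\}\times A)\big)-\dim R(Z).$$

A witness contains at most one pair involving $v$. Therefore $f(A)\le\sum_{a\in A}f(\{a\})$. If $A$ is $1/(2t)$-random, it follows that

$$\mathbb Ef(A)\le\frac1{2t}\sum_af(\{a\}).$$

The right side is the expected gain when $v$ stays uncolored with probability $1/2$ and otherwise receives one uniformly random color. Switching the elements to this rule one at a time therefore never increases the expected deficiency.

For the partial coloring in the statement, the deficiency is thus zero with probability at least $1-\eta$. Every point with a witness in that coloring belongs to $G$. So deficiency zero gives $\operatorname{range}u(x)\subseteq R\subseteq R_u(G)$. □

### 4.3 A signed weight on orientations

Let $t$ be large, and set

$$h=\Delta/2+1,\qquad g=\lfloor t/h\rfloor,\qquad d=\lfloor g/64\rfloor.$$

Take the graph of Lemma 2.1 on $g$ nodes, with edge set $E$. Then

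$$|E|=(h-1)g\le t,\qquad\Delta d\ge t/33. \tag{7}$$

We identify orientations of the graph with vectors $z\in\{\pm1\}^E$. Functions of $z$ are expanded in the monomials $z^S=\prod_{e\in S}z_e$, and means are taken over uniformly random $z$. A node is *poor* if it has fewer than $h$ outgoing edges.

**Lemma 4.3.** *There is a function $\mu$ on $\{\pm1\}^E$ with mean one and the following property. For each node $w$ there is a function $\mu_w$, all of whose monomials have degree at least $2\Delta d$, such that $\mu(z)=\mu_w(z)$ whenever $w$ is poor.*

*Proof.* The orientations of the $\Delta$ edges at $w$ for which $w$ is not poor form a Hamming ball of radius $\Delta/2-1$. A multilinear polynomial of degree at most $\Delta/2-1$ that vanishes on this ball is zero. To see this, use 0/1 coordinates in which the center is the origin, and evaluate at the support of a minimal monomial.

The mean of a polynomial of this degree is therefore a fixed linear combination of its values on the ball. Equivalently, some function $f_w$ supported on the ball satisfies $\mathbb E[f_wp]=\mathbb E[p]$ for all these polynomials $p$. Put $\nu_w=f_w-1$. This function depends only on the edges at $w$, has only monomials of degree at least $\Delta/2$, and equals $-1$ when $w$ is poor.

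For a set $T$ of at most $8d$ nodes, let $\nu_T=\prod_{w\in T}\nu_w$. Only edges inside $T$ can cancel in this product. By Lemma 2.1, each monomial of $\nu_T$ has degree at least $\Delta|T|/2-2\Delta|T|/8=\Delta|T|/4$. Define

$$\mu=\sum_{|T|\le8d}\nu_T,\qquad\mu_w=\sum_{|T|=8d,\ w\notin T}\nu_T.$$

Only $T=\emptyset$ contributes to the mean of $\mu$, and $\mu_w$ has the required degrees. If $w$ is poor and $w\notin T$, then $\nu_{T\cup\{w\}}=-\nu_T$. These terms cancel in pairs and leave $\mu_w$. □

Next, we let an orientation assign colors to the groups. Attach $h$ groups to each node, and call the other $t-hg$ groups *idle*. Reserve distinct colors for the edges and the idle groups, and one further color $*$. This reserves $t-g+1<t$ colors, so some color $a_0$ is not reserved. The color $\theta_i(z)$ of group $i$ is defined as follows.

- An idle group receives its own color.
- The groups at a node that is not poor receive the colors of its first $h$ outgoing edges, in a fixed order.
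- The groups at a poor node receive $*$.

Each edge leaves exactly one node. Hence

$$\text{two groups receive the same color only if both are attached to poor nodes.} \tag{8}$$

Define

$$\gamma_a:=\mathbb E\big[\mu(z)\,\big(|\{i\mid\theta_i(z)=a\}|-1\big)\big].$$

Then $\sum_a\gamma_a=0$ and $\gamma_{a_0}=-1$. In particular, $\gamma$ is not constant.

### 4.4 The dimension count

**Proposition 4.1.** *There is an absolute constant $C_1$ with the following property. Let $t\ge C_1$ and $m\ge C_1tk\log(2k)$. Let $\mathcal U$ be a list of matrix-valued maps on $\mathcal X$, each with at most $k$ rows, and with at most $2^{t+1}$ entries in total. For $c$ drawn from $\mathcal D$, the probability that*

$$e_{c,\omega}\in\sum_{u\in\mathcal U}\mathcal W_u(F_c) \tag{9}$$

*for some nonconstant $\omega$ is at most $2^{-t}$.*

*Proof.* We may assume $k\le2^{t+1}$. Take $d$ from Section 4.3, and set

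$$\eta=(16r^2)^{-t},\qquad\tau=(64r^2)^{33\Delta}.$$

By (7), $k\tau^{-d}\le\eta$. Since $\tau$ is a constant and $\log(tk^2/\eta)=O(t)$, a large $C_1$ ensures (6), $m\ge4t|L|$ and $t\exp(-m/8)\le\eta$. Apply Lemma 4.2 to each $u$, and denote its cores by $I_u(x)$.

Call a coloring $c$ *detected* if (9) holds for some $\omega$ with $\omega^T\gamma\ne0$. We first bound the probability of this event.

**Step 1: a family of colorings and points.** For $\alpha\in(\mathbb F\setminus\{0\})^E$ and $\beta\in\mathbb F^E$, define an orientation by

$$z(\alpha,\beta)_e=(-1)^{\alpha_e\cdot\beta_e},$$

using the standard inner product over $\mathbb F_2$. If group $i$ is attached to $w$, let $\beta^i\in L$ list the components of $\beta$ on the edges at $w$. If $i$ is idle, let $\beta^i=0$. The color of a group depends only on the edges at its node. So there are maps $\theta_{\alpha,i}:L\to\mathbb Z_t$ with

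$$\theta_i(z(\alpha,\beta))=\theta_{\alpha,i}(\beta^i).$$

Draw the injections $\varphi_i$ and the colors outside their images as in the definition of $\mathcal D$. Let $c_\alpha$ use these outside colors, and let it give $\varphi_i(a,\sigma)$ the color $a+\theta_{\alpha,i}(\sigma)$. Each $c_\alpha$ has distribution $\mathcal D$.

Define $x_\beta\in\mathcal X$ by $x_\beta[i]=\varphi_i(0,\beta^i)$. Each $x_\beta$ is uniformly distributed on $\mathcal X$, and

$$c_\alpha(x_\beta[i])=\theta_i(z(\alpha,\beta)). \tag{10}$$

**Step 2: the cores work simultaneously.** We claim that, with probability at least $1-4^{-t}$, the following holds for all $u,\alpha,\beta$:

$$\text{if the colors }\theta_{\alpha,i}(\beta^i),\ i\in I_u(x_\beta),\text{ are distinct, then }\operatorname{range}u(x_\beta)\subseteq R_u(F_{c_\alpha}). \tag{11}$$

Fix $u,\alpha,\beta$. The point $x_\beta$ lies in the exceptional set of $u$ with probability at most $\eta$. Condition on any other value $x_\beta=x$. By (10), the colors of the elements of $x$ are fixed.

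The complement of the image of $\varphi_i$ is a uniformly random subset of $V_i\setminus\{x[i]\}$ of size $m-t|L|\ge3m/4$. It can be coupled to contain a $1/2$-random subset of $V_i\setminus\{x[i]\}$ whenever the latter has at most $3m/4$ elements. By Hoeffding's inequality, this coupling fails in some group with probability at most $t\exp(-m/8)\le\eta$.

The colors on these complements are independent and uniform. So if the core colors are distinct, then $c_\alpha$ extends a partial coloring distributed as in Lemma 4.2, unless the coupling fails. When it does extend that coloring, $G\subseteq F_{c_\alpha}$. Thus (11) fails for the fixed triple with probability at most $3\eta$.

There are at most $2^{t+1}r^{2t}$ triples. The total failure probability is at most $6\cdot8^{-t}\le4^{-t}$.

**Step 3: detected colorings give independent functions.** Fix an outcome that satisfies (11). For each $\alpha$ such that $c_\alpha$ is detected, choose a corresponding $\omega$ and define a function on $\mathbb F^E$ by

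$$A_\alpha(\beta):=e_{c_\alpha,\omega}(x_\beta)\,\mu(z)\,z^E,\qquad z=z(\alpha,\beta).$$

By (10), $e_{c_\alpha,\omega}(x_\beta)=p(z)$, where

$$p(z)=\sum_a\omega_a\big(|\{i\mid\theta_i(z)=a\}|-1\big).$$

The coefficient of the monomial $z^E$ in $p(z)\mu(z)z^E$ is $\mathbb E[p\mu]=\omega^T\gamma\ne0$.

The characters of $\mathbb F^E$ are the functions $\chi_\zeta(\beta)=(-1)^{\sum_e\zeta_e\cdot\beta_e}$. We define the *weight* of $\chi_\zeta$ as the number of nonzero components $\zeta_e$. The substitution $z=z(\alpha,\beta)$ turns $z^S$ into a character of weight $|S|$, and it turns $z^E$ into $\chi_\alpha$. Hence $A_\alpha$ contains $\chi_\alpha$ and no other character of weight $|E|$. The functions $A_\alpha$ are therefore linearly independent.

**Step 4: these functions lie in a small space.** For each $u$, partition $\mathbb F^E$ into *cells* according to the set $I=I_u(x_\beta)$ and the labels $(\beta^i)_{i\in I}$. There are at most $2^tr^{\Delta d}$ cells for each $u$, and they do not depend on $\alpha$.

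Write $e_{c_\alpha,\omega}=\sum_uf_u$ with $f_u\in\mathcal W_u(F_{c_\alpha})$. Then

$$A_\alpha(\beta)=\sum_u\ \sum_{\text{cells }B\text{ of }u}\mathbf 1_B(\beta)\,f_u(x_\beta)\,\mu(z)\,z^E.$$

The core colors $\theta_{\alpha,i}(\beta^i)$, $i\in I$, are constant on each cell $B$. There are two cases.

- If these colors are distinct, then $f_u(x_\beta)=0$ on $B$, by (5) and (11).
- Otherwise, by (8), some group $i\in I$ is attached to a poor node $w$. Since $\beta^i$ is constant on $B$, this node is poor throughout $B$. By Lemma 4.3, we may replace $\mu(z)z^E$ on $B$ by $\mu_w(z)z^E$. The latter is a combination of characters of weight at most $|E|-2\Delta d$.

Thus every $A_\alpha$ lies in the span of the functions $\mathbf 1_B(\beta)f(x_\beta)\chi(\beta)$. Here $f$ is an entry of some $u$, $B$ is a cell of $u$, and $\chi$ has weight at most $|E|-2\Delta d$. This span does not depend on $\alpha$, and its dimension is at most

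$$2^{t+1}\cdot2^tr^{\Delta d}\cdot2^{|E|}r^{|E|-2\Delta d}\ \le\ 2^{3t+1}r^{|E|-\Delta d}.$$

There are $(r-1)^{|E|}\ge2^{-t}r^{|E|}$ choices of $\alpha$. By Step 3 and (7), the fraction for which $c_\alpha$ is detected is at most

$$2^{4t+1}r^{-\Delta d}\le2^{4t+1-7t}\le4^{-t}.$$

We now average over all outcomes. Since each $c_\alpha$ has distribution $\mathcal D$, Step 2 gives

$$\Pr_{c\sim\mathcal D}[c\text{ is detected}]\le2\cdot4^{-t}. \tag{12}$$

**Step 5: arbitrary equations.** Suppose that $c$ satisfies (9) with a nonconstant $\omega$. Permuting the colors leaves $F_c$ unchanged and permutes $\omega$. Choose $a,b$ with $\gamma_a\ne\gamma_b$.

A uniformly random permutation $\omega'$ of $\omega$ has $\omega'_a\ne\omega'_b$ with probability at least $2/t$. In that case, exchanging these two entries changes $(\omega')^T\gamma$, so at least one of the two values is nonzero. A random permutation of the colors therefore makes $c$ detected with probability at least $1/t$.

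The distribution $\mathcal D$ is invariant under these permutations. By (12), the probability in the proposition is at most $2t\cdot4^{-t}\le2^{-t}$. □

### 4.5 Proof of Theorem 4.1

Divide the $\ell t$ groups into $\ell$ parts of $t$ groups each. Draw independent colorings $c_1,\dots,c_\ell$ of the parts from $\mathcal D$. Let two elements conflict when they lie in the same part and have the same color. Then $F=F_{c_1}\times\dots\times F_{c_\ell}$.

The affine hull of a product is the product of the affine hulls, so Lemma 4.1 gives the first item. The sum of the exposing vectors of the parts solves (3) and has kernel $\operatorname{span}\{\tilde x\mid x\in F\}$. This gives the second item.

For the third item, regard each vector block as the column $(1,u)$. The resulting maps have at most $k+1$ rows each and at most $2^{t+1}$ entries in total. Since $(k+1)\log(2k+2)\le4k\log(2k)$, the choice $C=4C_1$ meets the hypotheses of Proposition 4.1.

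Suppose that $\operatorname{aff}Q(\mathcal U,F)\ne\operatorname{aff}\mathcal X$. Then some affine function $e$ vanishes on $Q(\mathcal U,F)$ but not on all of $\mathcal X$. It vanishes on $F$, so on $\mathcal X$ it has the form

$$e(x^1,\dots,x^\ell)=\sum_je_{c_j,\omega^j}(x^j),$$

where some $\omega^j$ is nonconstant. By Lemma 3.1, $e\in\sum_u\mathcal W_u(F)$.

For each $i\ne j$, substitute for $x^i$ the lexicographically first point of $F_{c_i}$. This turns $e$ into $e_{c_j,\omega^j}$. It turns each $u$ into a map $u'$ on part $j$ that depends only on the other colorings. Since $R_{u'}(F_{c_j})\subseteq R_u(F)$, the substitution maps $\mathcal W_u(F)$ into $\mathcal W_{u'}(F_{c_j})$. Thus $c_j$ satisfies (9) for the list of maps $u'$ and a nonconstant vector.

For fixed $j$, this list is independent of $c_j$, so Proposition 4.1 bounds the probability of this event by $2^{-t}$. Summing over $j$ shows that the third item fails with probability at most $\ell\,2^{-t}<1$. □

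## 5 Conclusion

An affine hull has a short description, yet a fixed list of small constraints may need exponential size to produce it. This happens on feasible instances for which one FR step restores Slater's condition, and it persists when every block is tightened with full knowledge of the feasible set. Among templates of polynomial size, only those with a block of nearly the order of the SDP relaxation can always match that step.

The theorem is asymptotic and its constants are very large, so it does not conflict with the computational results in [10]. It shows that a compact LP-based method which always matches one FR step must build its lifted variables or its constraint directions from the instance.
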